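\documentclass[11pt, leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\XX}{\mathcal{X}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Kn}[1]{\|#1\|_{\rm K}}

\begin{document}

\title{On the Distance from an Empirical Distribution\\ to Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can the empirical distribution of $n$ independent copies of a random pair $(X,Y)$ be approximated in Kuiper norm by a distribution which is totally positive of order two (TP2)? If $X$ and $Y$ have continuous distributions and are not comonotone, we show that almost surely the error is at least of order $n^{-2/3} \log n$. This order is attained for a class of smooth, strictly TP2 densities which contains all nondegenerate Gaussian densities with positive correlation. For the same class, the corresponding distance under the usual stochastic order has exact order $n^{-2/3} (\log n)^{2/3}$, and every minimum Kuiper distance TP2 estimator is asymptotically equivalent to the empirical distribution. Both bounds for TP2 distributions are proved with Riesz products.
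\end{abstract}

\section{Introduction}

A distribution $R$ on $\R^2$ is called \textsl{totally positive of order two (TP2)} if
\begin{equation}
\label{eq:TP2}
	R(A_1 \times B_2) R(A_2 \times B_1) \ \le \ R(A_1 \times B_1) R(A_2 \times B_2)
\end{equation}
for all Borel sets with $A_1 < A_2$ and $B_1 < B_2$ element-wise. \cite{DM22} show that this holds precisely when the conditional distributions of the second coordinate, given the first, increase in likelihood ratio order. Their Section~3.3 ends with an estimator for this model. Let $\hat R_n$ be the empirical distribution of independent pairs $(X_1,Y_1), \ldots, (X_n,Y_n)$ with distribution $R$. The Kuiper norm $\Kn{\sigma}$ of a finite signed measure $\sigma$ is the supremum of $|\sigma(S)|$ over all rectangles $S$, that is, all products of two intervals. They prove that
\[
	d_n \ := \ \inf \bigl\{ \Kn{\tilde R - \hat R_n} : \tilde R \ \text{a TP2 distribution} \bigr\}
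\]
is attained by some $\check R_n$, and if $R$ is TP2, they obtain consistency from
\begin{equation}
\label{eq:basic}
	d_n \ \le \ \Kn{\hat R_n - R} , \qquad
	\Kn{\check R_n - R} \ \le \ 2 \Kn{\hat R_n - R} .
\end{equation}
See also \citet[Section~3.4]{MD21}. Thus $d_n = O_p(n^{-1/2})$. We are not aware of a better upper bound or of any lower bound in the literature.

Our main goal is to determine how far \eqref{eq:basic} can be improved. The limit turns out to be
\[
	r_n \ := \ n^{-2/3} \log n .
\]
In Section~\ref{Sec:Distance} we show that $d_n$ is at least of order $r_n$ for every $R$ with continuous marginals, apart from the comonotone case, in which $d_n = 0$. No smoothness of $R$ or of its competitors is assumed. For the smooth, strictly TP2 distributions which we call regular, $d_n$ is also at most of order $r_n$.

The closest statistical precedent is the theorem of \cite{KW76} on the distance between an empirical distribution function and its least concave majorant. Under smoothness and strict monotonicity, such distances are $O_p((n^{-1}\log n)^{2/3})$ in many univariate models \citep{DL14}, and \cite{DT03} show that this order is exact in monotone regression. For TP2 distributions, \cite{HMRR20} obtain nearly optimal rates for the different problem of estimating a density.

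A second goal is to compare the likelihood ratio order with the usual stochastic order and to draw conclusions for $\check R_n$. This is done in Section~\ref{Sec:Consequences} for regular $R$. Under stochastic order the univariate rate persists, so the stronger constraint costs a factor of exact order $(\log n)^{1/3}$. Moreover, the factor $2$ in \eqref{eq:basic} may be replaced with $1 + o_p(1)$, and the convergence of conditional distributions established by \cite{DM22} can be quantified.

Our main tools come from harmonic analysis. The lower bound adapts the small ball inequality of \cite{Ta94}, who used it for the Brownian sheet, and its proof by Riesz products due to \cite{Te95b}. That method goes back to \cite{Ha81}; see also \cite{BF15}. The upper bound uses the trigonometric Riesz products of \cite{Te95a}. The closest analytic result known to us is the order of the entropy numbers, in supremum norm, of bivariate functions with a mixed derivative bounded in $L^1$ \citep{KT03}; see \cite{Te16} for an account. To bring these ideas to bear, we derive a linear inequality for arbitrary TP2 distributions near $R$, and we use Riesz products to repair the mixed derivative of a random log-density.

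Section~\ref{Sec:Proofs} contains the proofs. Throughout, ``eventually'' means almost surely for all sufficiently large $n$. The letters $c, C$ denote positive constants which may depend on $R$ and may change from line to line, and $a \asymp b$ means $cb \le a \le Cb$.

\section{The distance to total positivity}
\label{Sec:Distance}

Let $(X,Y)$ have distribution $R$, with marginal distributions $P, Q$ and continuous marginal distribution functions $F, G$. We call $R$ \textsl{comonotone} if $F(X) = G(Y)$ almost surely. In that case the sample is totally ordered, so $\hat R_n$ is TP2 and $d_n = 0$. This is the only exception to the following bound.

\begin{Theorem}[Lower bound]
\label{Thm:Lower}
Suppose that $R$ has continuous marginals and is not comonotone. Then there is a constant $c > 0$ such that eventually,
\[
	\Kn{\tilde R - \hat R_n} \ \ge \ c \, n^{-2/3} \log n
	\quad\text{for all TP2 distributions} \ \tilde R .
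\]
\end{Theorem}

For a bound in the other direction, the inequalities \eqref{eq:TP2} have to hold with some room to spare.

\begin{Definition}[Regularity]
The distribution $R$ is \textsl{regular} if it is concentrated on $\Omega = [0,1]^2$ or $\Omega = \R^2$ and has a Lebesgue density $h > 0$ on $\Omega$ with the following properties: $\log h$ has bounded and continuous second derivatives on $\Omega$, and for some $\gamma_0 > 0$,
\[
	\partial_x \partial_y \log h(z) \ \ge \ \gamma_0
	\quad\text{and}\quad
	h(z) \ \le \ C e^{-c|z|^2}
	\quad\text{for all} \ z = (x,y) \in \Omega .
\]
\end{Definition}

\begin{Example}
Every bivariate Gaussian distribution with correlation in $(0,1)$ is regular. So is the copula with density $1 + \alpha(1 - 2x)(1 - 2y)$ for $0 < \alpha < 1$.
\end{Example}

\begin{Theorem}[Exact order]
\label{Thm:Upper}
If $R$ is regular, then eventually $d_n \asymp n^{-2/3} \log n$.
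\end{Theorem}

\begin{Remark}[Strictness]
The theorem fails if $\gamma_0 = 0$ is allowed. Let $R$ be uniform on $[0,1]^2$, and split both axes at $1/2$. The determinant of the resulting empirical $2 \times 2$ table, multiplied by $\sqrt n$, has a nondegenerate centered Gaussian limit. For a TP2 distribution this determinant is nonnegative. Hence $\sqrt n \, d_n$ does not tend to $0$ in probability.
\end{Remark}

\begin{Remark}[Origin of the logarithm]
Sampling noise overwhelms the TP2 inequalities on rectangles of area $n^{-1/3}$. The number of dyadic shapes with this area is of order $\log n$, and each shape forces an error of order $n^{-2/3}$. A Riesz product shows that these errors add up. For the upper bound one has to fit all shapes at once, although the sum of their contributions to $\partial_x\partial_y \log h$ has no fixed lower bound. We complete this sum to Riesz products, which are nonnegative, by adding terms of small Kuiper norm. The construction involves $h$, so it bounds $d_n$ but does not compute $\check R_n$.
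\end{Remark}

\section{Stochastic order and minimum distance estimators}
\label{Sec:Consequences}

Let $\XX$ be the smallest interval with $P(\XX) = 1$, and let $K(x,\cdot)$ be the conditional distribution of $Y$, given $X = x$. For regular $R$ we take the version with density proportional to $h(x,\cdot)$.

\subsection{Comparison with stochastic order}

Let $d_n^{\rm st}$ be defined like $d_n$, with the infimum taken over all distributions admitting a kernel $\tilde K$ such that $\tilde K(x,(-\infty,y])$ is antitonic in $x$ on the range of the first coordinate, for every $y$. These include the TP2 distributions. The next result is a version of the univariate Kiefer--Wolfowitz theory which is uniform in the threshold $y$.

\begin{Theorem}
\label{Thm:St}
If $R$ is regular, then eventually $d_n^{\rm st} \asymp (n^{-1} \log n)^{2/3}$, and therefore $d_n / d_n^{\rm st} \asymp (\log n)^{1/3}$.
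\end{Theorem}

\subsection{Minimum distance estimators}

Since minimizers need not be unique, we treat all of them simultaneously. For a fixed $A \ge 1$, an \textsl{$A$-minimizer} is a TP2 distribution $\check R_n$ with $\Kn{\check R_n - \hat R_n} \le A d_n$. Let $\check K_n$ be any version of its kernel which is isotonic in likelihood ratio order, and set
\[
	e_n(x) \ := \ \sup_{y \in \R} \, \bigl| \check K_n(x,(-\infty,y]) - K(x,(-\infty,y]) \bigr| .
\]

\begin{Corollary}
\label{Cor:Est}
Let $R$ be regular, and let $I$ be a compact interval in the interior of $\XX$.
\begin{description}
\item[(a)] Uniformly over all $A$-minimizers, $\sqrt n \, \Kn{\check R_n - \hat R_n} \to 0$ almost surely, and
\[
	\Kn{\check R_n - R} \big/ \Kn{\hat R_n - R} \ = \ 1 + O_p(n^{-1/6} \log n) .
\]
\item[(b)] Eventually, all $A$-minimizers satisfy $\sup_{x \in I} e_n(x) \le C n^{-1/3} \sqrt{\log n}$, where $C$ depends on $R$, $A$ and $I$.
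\item[(c)] Fix $x_0 \in I$. If $A$ is sufficiently large, then eventually there is an $A$-minimizer with $e_n(x_0) \ge c \, n^{-1/3} \sqrt{\log n}$.
\end{description}
\end{Corollary}

By part~(a), the process $\sqrt n (\check R_n - R)$, indexed by rectangles, has the same Gaussian limit as the empirical process. With \eqref{eq:basic} in place of Theorem~\ref{Thm:Upper}, the proof of part~(b) would only give the rate $n^{-1/4}$. Part~(c) shows that (b) is sharp for large $A$. We do not know whether it is sharp for $A = 1$.

\section{Proofs}
\label{Sec:Proofs}

We write $\nu_n := \hat R_n - R$ and $\sigma(f) := \int f \, \d\sigma$, and we identify a function with the measure having this Lebesgue density. If $R$ has continuous marginals, then eventually
\begin{equation}
\label{eq:emp}
	|\nu_n(S)| \ \le \ C \sqrt{R(S) \log(n)/n} + C \log(n)/n
	\quad\text{for all rectangles} \ S .
\end{equation}
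This standard bound follows from Bernstein's inequality for the rectangles whose corners are marginal quantiles of order $i/n$, by bracketing and the Borel--Cantelli lemma.

\subsection{Riesz products}

Both lemmas below use the identity
\begin{equation}
\label{eq:expand}
	\prod_j (1 + f_j) \ = \ 1 + \sum_j f_j + \sum_{i < j} f_i f_j \prod_{i < l < j} (1 + f_l) ,
\end{equation}
which results from sorting monomials by their smallest and largest index.

Let $s$ take the values $1,-1,-1,1$ on the four quarters of $(0,1]$, and let $\psi(x) := 4 \int_0^x s$. Thus $\psi$ is a tent of height one on $(0,1/2]$ minus a tent of height one on $(1/2,1]$. Let $\DD_j$ be the partition of $(0,1]$ into $4^j$ equal intervals. For $I \in \DD_j$, let $s_I$ and $\psi_I$ be the functions $s$ and $\psi$ transferred affinely to $I$, with value zero elsewhere. Define the seminorms
\[
	T_{jk}(\sigma) \ := \ \sum_{I \in \DD_j, J \in \DD_k} |\sigma(\psi_I \otimes \psi_J)| .
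\]
We need a form of the small ball inequality which allows for components of high frequency.

\begin{Lemma}
\label{Lem:SmallBall}
For any finite signed measure $\sigma$, any $\JJ \subset \{0,\ldots,m\}$ and $0 < \lambda \le 1/2$,
\[
	32 \cdot 4^m \Kn{\sigma} \ \ge \
	\lambda \sum_{j \in \JJ} T_{j,m-j}(\sigma)
	- \lambda^2 \sum_{i,j \in \JJ : \, i < j} (3/8)^{j-i} \, T_{j,m-i}(\sigma) .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:SmallBall}]
Let $H(x,y) := \sigma((0,x] \times (0,y])$, so that $|H| \le \Kn{\sigma}$. By Fubini's theorem,
\begin{equation}
\label{eq:parts}
	\sigma(\psi_I \otimes \psi_J) \ = \ 16 \cdot 4^{j+k} \int H \, s_I \otimes s_J
	\quad\text{for} \ I \in \DD_j, \ J \in \DD_k .
\end{equation}
Let $f_j := \sum_{I \in \DD_j, J \in \DD_{m-j}} \pm s_I \otimes s_J$, with signs such that $\int H f_j = 4^{-m} T_{j,m-j}(\sigma)/16$. Then $\Pi := \prod_{j \in \JJ} (1 + \lambda f_j)$ is nonnegative on $(0,1]^2$.

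Fix $i < j$ and a rectangle $I \times J$ with $I \in \DD_j$ and $J \in \DD_{m-i}$. On this rectangle, $f_j(x,y) = \pm s_I(x)$ and $f_i(x,y) = \pm s_J(y)$, while $f_l$ is constant for $i < l < j$. Hence the term with index $(i,j)$ in the expansion \eqref{eq:expand} of $\Pi$ is a linear combination of these functions $s_I \otimes s_J$, with coefficients of modulus at most $\lambda^2 (3/2)^{j-i}$. In particular, $\int \Pi = 1$, so $\int H (\Pi - 1) \le 2 \Kn{\sigma}$. Expanding the left-hand side and using \eqref{eq:parts} gives the claim.
\end{proof}

For the second lemma we work on $\T^2$, where $\T := \R/2\pi\Z$, and rectangles are products of arcs. Let $\partial^{-1}$ denote the antiderivative with mean zero. We use the classical inequalities of Bernstein and Bohr in each variable: A trigonometric polynomial $f$ satisfies $\|f'\|_\infty \le L \|f\|_\infty$ if its spectrum lies in $[-L,L]$, and $\|\partial^{-1} f\|_\infty \le C L^{-1} \|f\|_\infty$ if its spectrum avoids $(-L,L)$. Also, by Parseval's identity, $\|\sum_i f_i\|_2^2 \le C \sum_i \|f_i\|_2^2$ if the spectra of the $f_i$ have bounded overlap. Let
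\[
	E_0 := [-4,4] , \qquad
	E_j := \{\xi : 2^{j-2} \le |\xi| \le 2^{j+2}\} \quad (j \ge 1) ,
\]
and $\|f\|_* := \|f\|_\infty + \|\partial_x f\|_\infty + \|\partial_y f\|_\infty$.

\begin{Lemma}
\label{Lem:Repair}
Let $\ell \ge 0$ and $q \ge 6$ be integers. For $0 < j < \ell$, let $f_j$ be a real trigonometric polynomial with spectrum in $E_j \times E_{\ell-j}$ and $\|f_j\|_\infty \le 1$. Then there is a real trigonometric polynomial $\rho$ such that
\[
	\sum_{0 < j < \ell} f_j + \partial_x \partial_y \rho \ \ge \ - q
\]
and, with an absolute constant $C$,
\[
	\|\rho\|_* \ \le \ C , \qquad
	\Kn{\rho} + \|\rho\|_2^2 \ \le \ C \ell \, 4^{-\ell-q} .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Repair}]
Apply \eqref{eq:expand} to each residue class of indices modulo $q$. Adding these $q$ nonnegative products yields $q + \sum_j f_j + \sum_{i,j} f_{ij} \ge 0$. Here the last sum extends over the pairs with $j = i + tq$, $t \ge 1$, and
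\[
	f_{ij} \ := \ f_i f_j \prod_{0 < t' < t} (1 + f_{i+t'q}) ,
	\qquad \|f_{ij}\|_\infty \le 2^t .
\]
Since $q \ge 6$, the factors other than $f_j$ change the first frequency by at most $2^{j-3}$. Likewise, the factors other than $f_i$ change the second one by at most $2^{\ell-i-3}$. Thus any frequency $(\xi_1,\xi_2)$ of $f_{ij}$ satisfies
\[
	2^{j-3} \le |\xi_1| \le 2^{j+3} , \qquad
	2^{\ell-i-3} \le |\xi_2| \le 2^{\ell-i+3} .
\]
These spectra have bounded overlap, and for $a,b \in \{0,1,2\}$,
\begin{equation}
\label{eq:Bohr}
	\|\partial_x^{-a} \partial_y^{-b} f_{ij}\|_\infty \ \le \ C \, 2^{t - aj - b(\ell-i)} .
\end{equation}
Set $\rho := \sum_{i,j} \partial_x^{-1} \partial_y^{-1} f_{ij}$. Since $j + \ell - i = \ell + tq$,
\[
	\Kn{\rho} \le 4 \|\partial_x^{-1}\partial_y^{-1} \rho\|_\infty
		\le C \ell \sum_{t \ge 1} 2^t 4^{-\ell-tq} ,
	\qquad
	\|\rho\|_2^2 \le C \ell \sum_{t \ge 1} 4^t 4^{-\ell-tq} .
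\]
Finally, \eqref{eq:Bohr} gives $\|\rho\|_\infty + \|\partial_y \rho\|_\infty \le C \sum_{i,t \ge 1} 2^{t-i-tq} \le C$, and $\partial_x \rho$ is treated symmetrically.
\end{proof}

\subsection{Proof of the lower bound}

We use two facts from \citet[Sections~2 and 3.1]{DM22}. First, a distribution is TP2 as soon as \eqref{eq:TP2} holds for intervals. Second, any TP2 distribution has a kernel $K$ such that for $x < x'$ in $\XX$ and Borel sets $B_1 < B_2$,
\begin{equation}
\label{eq:lr}
	K(x,B_2) K(x',B_1) \ \le \ K(x,B_1) K(x',B_2) .
\end{equation}
In particular, $K(x,\cdot)$ is stochastically increasing in $x \in \XX$.

\begin{Lemma}
\label{Lem:Local}
Let $R$ be TP2 with uniform marginals on $[0,1]$, and not comonotone. Then there is an interval $I_0 = (a_0,a_1]$ with the following properties.
\begin{description}
\item[(i)] On $I_0^2$, $R$ has a Lebesgue density which is bounded away from $0$ and $\infty$.
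\item[(ii)] Define $T_{jk}$ with $I_0$ in place of $(0,1]$. Every TP2 distribution $\tilde R$ with $\Kn{\tilde R - R} \le c \, 16^{-\max(j,k)}$ satisfies $T_{jk}(\tilde R) \le C \, 4^{-j-k}$.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Local}]
Since the marginals coincide, $\Pr(X < u < Y) = \Pr(Y < u < X)$ for all $u$, and by assumption this number is positive for some $u$. So we can choose $0 < a_0 < a_1 < 1$ and $\delta > 0$ such that $I_- := (-\infty,a_0]$ and $I_+ := (a_1,\infty)$ satisfy
\[
	R(I_- \times I_+), \ R(I_+ \times I_-) \ \ge \ 2\delta .
\]
Let $\tilde R$ be TP2 with $\Kn{\tilde R - R} \le \delta$, first marginal $\tilde P$ and kernel $\tilde K$ as in \eqref{eq:lr}. On $I_0$, the function $\tilde K(\cdot,I_+)$ is isotonic, $\tilde K(\cdot,I_-)$ is antitonic, and both are at least $\delta$. Thus
\[
	\Lambda(x) \ := \ \log \tilde K(x,I_+) - \log \tilde K(x,I_-)
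\]
is isotonic on $I_0$ with $|\Lambda| \le \log(1/\delta)$. For a Borel set $B \subset I_0$, apply \eqref{eq:lr} to $I_- < B$ and to $B < I_+$. This gives
\begin{equation}
\label{eq:Harnack}
	\tilde K(x',B) \ \le \ e^{|\Lambda(x') - \Lambda(x)|} \tilde K(x,B)
	\quad\text{for all} \ x,x' \in I_0 .
\end{equation}
Analogous statements hold with the two coordinates interchanged.

For part~(i), take $\tilde R = R$ and use \eqref{eq:Harnack} in both coordinates. For Borel sets $A,B \subset I_0$, it follows that $R(A \times B)$ is within a factor $\delta^{-4}$ of $|A| |B| R(I_0^2)/|I_0|^2$. Moreover, \eqref{eq:TP2} yields
\[
	R(I_0^2) \ \ge \ R(I_0 \times I_+) R(I_+ \times I_0) \ \ge \ (\delta |I_0|)^2 .
\]

For part~(ii), divide $I_0$ into $p := 2 \cdot 4^j$ equal intervals, and let $t_1,\ldots,t_p$ be the tents of height one on them. Define $t_1',\ldots,t_q'$ in the same way with $q := 2 \cdot 4^k$, and set $M_{ab} := \tilde R(t_a \otimes t_b')$. Each tent is an average of indicators of its level sets, which are intervals. Hence the matrix $M$ has nonnegative $2 \times 2$ minors, and
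\[
	\bigl| \tilde P(t_a) - |I_0|/(2p) \bigr| \ \le \ \Kn{\tilde R - R} \ \le \ |I_0|/(4p^2) ,
\]
provided that $c$ is small enough. For $a < p$, let $\alpha_a$ be the sum of $|\log (\tilde P(t_{a+1})/\tilde P(t_a))|$ and the oscillation of $\Lambda$ over the intervals $a$ and $a+1$. Then $\sum_a \alpha_a \le C$, and \eqref{eq:Harnack} implies that
\[
	e^{-\alpha_a} M_{ab} \ \le \ M_{a+1,b} \ \le \ e^{\alpha_a} M_{ab} .
\]
The same holds in the second index, with numbers $\beta_b$ such that $\sum_b \beta_b \le C$. If $M = 0$, there is nothing to prove. Otherwise all entries are positive and within a factor $C$ of each other. Their sum is at most one, so $M_{ab} \le C/(pq)$.

The log odds ratios
\[
	\gamma_{ab} \ := \ \log \frac{M_{ab} M_{a+1,b+1}}{M_{a+1,b} M_{a,b+1}}
\]
are nonnegative, and their sum telescopes to $\log (M_{11} M_{pq}/(M_{p1} M_{1q})) \le C$. Now apply the identity
\[
	w - x - y + z \ = \ \frac{(w - x)(w - y)}{w} + z \Bigl( 1 - \frac{xy}{wz} \Bigr)
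\]
to four adjacent entries. It shows that
\[
	|M_{ab} - M_{a+1,b} - M_{a,b+1} + M_{a+1,b+1}|
	\ \le \ \frac{C}{pq} \, (\alpha_a \beta_b + \gamma_{ab}) .
\]
The sum of the left-hand side over all odd $a$ and $b$ equals $T_{jk}(\tilde R)$, and the sum of the right-hand side is at most $C/(pq)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Lower}]
If $R$ is not TP2, then \eqref{eq:TP2} fails for four fixed intervals, and $d_n$ is eventually bounded away from zero. So let $R$ be TP2. Taking images under $(x,y) \mapsto (F(x),G(y))$ preserves \eqref{eq:TP2} and does not increase Kuiper norms. We may therefore assume that the marginals are uniform, and we define $T_{jk}$ on the square $I_0^2$ of Lemma~\ref{Lem:Local}.

With a constant $B \ge 1$ to be specified, let $m$ be the smallest integer such that $8^m \ge B \sqrt n$, and let $\JJ := \Z \cap [m/3,2m/3]$. Lemma~\ref{Lem:SmallBall} involves only those $T_{jk}$ for which
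\begin{equation}
\label{eq:range}
	j,k \in \JJ \quad\text{and}\quad j + k \ge m .
\end{equation}

\noindent
\textbf{Step 1: The noise.} Let $(j,k)$ satisfy \eqref{eq:range}, and let $a := 4^{-j-k}$. Then $a \to 0$ and $na \to \infty$, uniformly in $(j,k)$. For $I \in \DD_j$ and $J \in \DD_k$, Lemma~\ref{Lem:Local}~(i) shows that $\xi := \nu_n(\psi_I \otimes \psi_J)$ satisfies
\[
	\Ex \xi^2 \ \asymp \ a/n , \qquad
	\Ex \xi^4 \ \le \ C (a^2/n^2 + a/n^3) \ \le \ C a^2/n^2
\]
for large $n$. By H\"older's inequality, $\Ex|\xi| \asymp \sqrt{a/n}$, whence $\Ex T_{jk}(\nu_n) \asymp 2^{j+k}/\sqrt n$. Changing one observation changes $T_{jk}(\nu_n)$ by at most $2/n$. By the bounded differences inequality, it deviates from its mean by more than $t$ with probability at most $2 e^{-nt^2/2}$. Since $2^{j+k} \ge n^{1/6}$, eventually
\[
	2 c_1 \, 2^{j+k}/\sqrt n \ \le \ T_{jk}(\nu_n) \ \le \ C_1 \, 2^{j+k}/\sqrt n
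\]
for all pairs in \eqref{eq:range}, with constants $c_1, C_1 > 0$ not depending on $B$.

\noindent
\textbf{Step 2: The competitors.} It suffices to consider TP2 distributions $\tilde R$ such that $\sigma := \hat R_n - \tilde R$ has Kuiper norm at most $n^{-1/2}$. By \eqref{eq:emp}, they satisfy $\Kn{\tilde R - R} \le C \sqrt{\log(n)/n}$, whereas $16^{\max(j,k)} = O(n^{4/9})$. So eventually Lemma~\ref{Lem:Local}~(ii) applies to all of them and to $R$ itself. If $B$ is large enough, we obtain
\[
	T_{jk}(\tilde R - R) \ \le \ C \, 4^{-j-k} \ \le \ (C/B) \, 2^{j+k}/\sqrt n
	\ \le \ c_1 2^{j+k}/\sqrt n .
\]
Consequently, $c_1 \le \sqrt n \, 2^{-j-k} T_{jk}(\sigma) \le 2 C_1$ for all pairs in \eqref{eq:range}, and Lemma~\ref{Lem:SmallBall} gives
\[
	32 \cdot 4^m \Kn{\sigma} \ \ge \
	\frac{2^m \, \#\JJ}{\sqrt n} \Bigl( c_1 \lambda - 2 C_1 \lambda^2 \sum_{t \ge 1} (3/4)^t \Bigr) .
\]
With $\lambda := c_1/(12 C_1)$ we conclude that $\Kn{\sigma} \ge c \, m 2^{-m} n^{-1/2} \ge c \, r_n$.
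\end{proof}

\subsection{Proof of the upper bound}

We first solve a linearized problem on the unit square $D := [0,1]^2$, viewed as a subset of $\T^2$. Consider a random signed measure
\begin{equation}
\label{eq:zeta}
	\zeta \ = \ \sum_{i=1}^n W(Z_i) \delta_{Z_i} - 1_D
	\quad\text{with}\quad 0 \le W \le 1_D/N
	\quad\text{and}\quad \Ex \zeta = 0 ,
\end{equation}
where the $Z_i$ are independent and identically distributed.

We use the following consequence of the inequality of \cite{Bo02}. Let $V$ be a sum of $n$ independent copies of a centered random vector $V_1$ in a separable Hilbert space, where $\|V_1\| \le b$ and $\Ex \langle e,V \rangle^2 \le v$ for all unit vectors $e$. Then $\|V\| \le 2 \Ex\|V\| + \sqrt{2vt} + 4bt/3$ with probability at least $1 - e^{-t}$. Since $\Ex \zeta(f)^2 \le \|f\|_2^2/N$, a bounded measurable function $\Phi$ with values in such a space satisfies
\begin{equation}
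\label{eq:Bousquet}
	\|\zeta(\Phi)\| \ \le \
	2 \Bigl( \frac{1}{N} \int \|\Phi\|^2 \Bigr)^{1/2}
	+ \sqrt{\frac{2t}{N}} \sup_{\|e\| = 1} \|\langle e,\Phi \rangle\|_2
	+ \frac{3t}{N} \sup \|\Phi\|
\end{equation}
with probability at least $1 - e^{-t}$.

\begin{Lemma}
\label{Lem:Linear}
For any $\eta > 0$ there are constants $N_0$ and $C$, depending only on $\eta$, with the following property. If $\zeta$ is as in \eqref{eq:zeta} with $N \ge N_0$, then with probability at least $1 - N^{-10}$ there is a real trigonometric polynomial $\phi$ such that
\[
	\partial_x \partial_y \phi \ \ge \ -\eta , \qquad
	\|\phi\|_* \ \le \ \eta , \qquad
	\Kn{\phi - \zeta} + \|\phi\|_2^2 \ \le \ C N^{-2/3} \log N .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Linear}]
With a constant $\beta_0 \in (0,1]$ to be specified, let $m$ be the largest integer such that $\beta := 2^{3m/2} N^{-1/2} \le \beta_0$. Then $m \asymp \log N$, and
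\[
	\Delta \ := \ m \, 2^{-m/2} N^{-1/2} \ = \ \beta m 4^{-m} \ \asymp \ N^{-2/3} \log N .
\]

\noindent
\textbf{Step 1: Frequency decomposition.} Fix a smooth, even function $\theta : \R \to [0,1]$ with $\theta = 1$ on $[-1,1]$ and $\theta = 0$ outside $[-2,2]$. Let $u_j$ and $v_j$ be the convolution kernels on $\T$ with Fourier multipliers
\[
	\theta(2^{-j}\xi) - \theta(2^{1-j}\xi)
	\quad\text{and}\quad
	\theta(2^{-j-1}\xi) - \theta(2^{2-j}\xi) ,
\]
respectively, where the subtracted terms are omitted for $j = 0$. Both kernels have spectrum in $E_j$, we have $v_j * u_j = u_j$, and the multipliers of the $u_j$ sum to one. Let $\omega_j(x) := 2^j (1 + 2^j |x|)^{-2}$ for $|x| \le \pi$. By Poisson's summation formula, $|u_j|, |v_j| \le C \omega_j$, and $|\partial^{-1} u_j|, |\partial^{-1} v_j| \le C 2^{-j} \omega_j$ for $j \ge 1$. Hence for an arc $I$ with endpoints $a,b$,
\begin{equation}
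\label{eq:arc}
	|u_j * 1_I| + |v_j * 1_I| \ \le \ C \, 2^{-j} \bigl( \omega_j(\cdot - a) + \omega_j(\cdot - b) \bigr) ,
\end{equation}
the case $j = 0$ being trivial. Write $u_{jk} := u_j \otimes u_k$, and define $v_{jk}$ and $\omega_{jk}$ likewise. Note that $\|\omega_{jk}\|_1 \asymp 1$. Let
\[
	g_{jk} \ := \ u_{jk} * \zeta , \qquad g \ := \ \sum_{j+k \le m} g_{jk} .
\]

\noindent
\textbf{Step 2: Two stochastic bounds.} We claim that with probability $1 - O(N^{-12})$,
\begin{align}
\label{eq:high}
	\Kn{\zeta - g} \ &\le \ C \Delta , \\
\label{eq:square}
	\sum_{j+k=\ell} (\omega_{jk} * g_{jk}^2)(z) \ &\le \ C m \, 2^\ell/N
	\quad\text{for all} \ z \in \T^2 \ \text{and} \ \ell \le m .
\end{align}
Take a grid in $\T^2$ with mesh of order $N^{-2}$. We shall apply \eqref{eq:Bousquet} to $O(N^8)$ functions, always with $t = 20 \log N$. To begin with, since $|\zeta| \le \zeta + 2 \cdot 1_D$, we may assume that $|\zeta|(\T^2) \le 3$ and that each strip between adjacent grid lines has $|\zeta|$-measure at most $C \log(N)/N$.

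For a rectangle $S$ we have $(\zeta - g)(S) = \zeta(f_S)$ with
\[
	f_S \ := \ 1_S - \sum_{j+k \le m} u_{jk} * 1_S .
\]
Here $\|f_S\|_\infty \le C m^2$. In $L^2$, the function $f_S$ is the sum of $u_{jk} * 1_S$ over $j + k > m$. By \eqref{eq:arc} and bounded overlap,
\[
	\|f_S\|_2^2 \ \le \ C \sum_{j+k > m} 2^{-j-k} \ \le \ C m 2^{-m} .
\]
So \eqref{eq:Bousquet} gives $|\zeta(f_S)| \le C\Delta$ for all grid rectangles. The bound for strips and $\|g\|_\infty \le C m 2^m$ extend this to all rectangles, which proves \eqref{eq:high}.

The left-hand side of \eqref{eq:square} equals $\|\zeta(\Phi_z)\|^2$, where $\Phi_z(z')$ is the element of the Hilbert space $\bigoplus_{j+k=\ell} L^2(\omega_{jk})$ with components $w \mapsto u_{jk}(z - w - z')$. Clearly,
\[
	\int \|\Phi_z\|^2 \ \le \ C m 2^\ell , \qquad
	\sup \|\Phi_z\| \ \le \ C \sqrt m \, 2^\ell .
\]
For a unit vector $e = (e_{jk})$, the function $\langle e,\Phi_z \rangle$ is a sum of terms with spectra in $E_j \times E_k$ and $L^2$ norms at most $\|e_{jk} \omega_{jk}\|_1 \|u_{jk}\|_2 \le C 2^{\ell/2} \|e_{jk}\|$. Bounded overlap yields $\|\langle e,\Phi_z \rangle\|_2^2 \le C 2^\ell$, without a factor $m$. Since $t^2 2^\ell \le CN$, inequality \eqref{eq:Bousquet} proves \eqref{eq:square} at all grid points. The mapping $z \mapsto \zeta(\Phi_z)$ has Lipschitz constant at most $C \sqrt m \, 4^\ell$, so the bound extends to all $z$.

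\noindent
\textbf{Step 3: Truncation.} From now on we assume \eqref{eq:high} and \eqref{eq:square}. For $j + k = \ell \le m$, let
\[
	\tau_\ell \ := \ 2^{m - \ell/2} N^{-1/2} , \qquad
	\phi_{jk} \ := \ v_{jk} * \bigl( g_{jk} 1_{[|g_{jk}| \le \tau_\ell]} \bigr) ,
\]
and set $\phi_o := \sum_{j+k \le m} \phi_{jk}$. The difference $g_{jk} - \phi_{jk}$ is the convolution of $v_{jk}$ with a function of modulus at most $g_{jk}^2/\tau_\ell$. For a rectangle $S$ with corners $z_1,\ldots,z_4$, it follows from \eqref{eq:arc} and \eqref{eq:square} that
\[
	\Bigl| \int_S (g - \phi_o) \Bigr|
	\ \le \ C \sum_{i=1}^4 \sum_{\ell \le m} \frac{2^{-\ell}}{\tau_\ell}
		\sum_{j+k=\ell} (\omega_{jk} * g_{jk}^2)(z_i)
	\ \le \ C \sum_{\ell \le m} \frac{m}{N \tau_\ell}
	\ \le \ C \Delta .
\]
Hence $\Kn{\phi_o - \zeta} \le C \Delta$. Integrating \eqref{eq:square} over $z$ and using bounded overlap, we also get
\[
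	\|\phi_o\|_2^2 \ \le \ C \sum_{j+k \le m} \|g_{jk}\|_2^2 \ \le \ C m 2^m/N \ = \ C \beta \Delta .
\]

\noindent
\textbf{Step 4: The mixed derivative.} Since $\|\phi_{jk}\|_\infty \le \|v_{jk}\|_1 \tau_\ell$, Bernstein's inequality provides an absolute constant $C_0$ such that
\[
	\|\partial_x^a \partial_y^b \phi_{jk}\|_\infty \ \le \ \mu_\ell \, 2^{-(1-a)j - (1-b)k}
	\quad\text{for} \ a,b \in \{0,1\} ,
\]
where $\mu_\ell := C_0 2^\ell \tau_\ell = C_0 \beta \, 2^{-(m-\ell)/2}$. For each $\ell \le m$, apply Lemma~\ref{Lem:Repair} with $f_j := \partial_x \partial_y \phi_{j,\ell-j}/\mu_\ell$ and $q := m - \ell + 6$. Call the resulting function $\rho_\ell$, and define
\[
	\phi \ := \ \phi_o + \sum_{\ell \le m} \mu_\ell \rho_\ell .
\]
At each level $\ell$, at most two terms $\phi_{jk}$ have $j = 0$ or $k = 0$. Therefore
\[
	\partial_x \partial_y \phi \ \ge \ - \sum_{\ell \le m} (m - \ell + 8) \mu_\ell \ \ge \ - C' \beta
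	\quad\text{and}\quad
	\|\phi\|_* \ \le \ C' \beta
\]
with an absolute constant $C'$. We take $\beta_0 := \min(1,\eta/C')$. Finally, $\ell + q = m + 6$ at every level, so
\[
	\Kn{\phi - \phi_o} \ \le \ C \beta m 4^{-m} = C \Delta , \qquad
	\|\phi - \phi_o\|_2^2 \ \le \ C \beta^2 m 4^{-m} \le C \Delta .
\]
Together with Step~3, this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Upper}]
In view of Theorem~\ref{Thm:Lower}, it remains to show that eventually $d_n \le C r_n$. Consider the squares $D_a := a + D$, $a \in \Z^2$, which are contained in $\Omega$. Let $D_a^* := a + [-1,2]^2$ and $p_a := \min_{D_a} h$. Since $|\nabla \log h(z)| \le C(1 + |z|)$, the functions $h$, $\partial_x h$, $\partial_y h$ and $\partial_x\partial_y h$ are bounded on $D_a^* \cap \Omega$ by $B_a p_a$, where $B_a := e^{C(1 + |a|)}$. The tail condition on $h$ implies that
\begin{equation}
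\label{eq:tails}
	\sum_a B_a p_a^{\varepsilon} \ < \ \infty \quad\text{for all} \ \varepsilon > 0 .
\end{equation}

Let $\mathcal{A}_n := \{a : p_a \ge n^{-3/4}\}$, a set with $O(\log n)$ elements. For $a \in \mathcal{A}_n$, the measure $\zeta_a := h^{-1} 1_{D_a} \nu_n$ is a translate of a measure \eqref{eq:zeta} with $N = n p_a \ge n^{1/4}$. By the Borel--Cantelli lemma, Lemma~\ref{Lem:Linear} eventually provides a function $\phi_a$ on $D_a^*$ for each $a \in \mathcal{A}_n$. Let $\kappa_a$ be the translate by $a$ of a fixed smooth function with values in $[0,1]$ which equals one on $D$ and is supported in $(-1,2)^2$. Define
\[
	\phi \ := \ \sum_{a \in \mathcal{A}_n} \kappa_a \phi_a .
\]
At most nine of the supports overlap at any point. By the product rule, $|\phi| \le C\eta$ and $\partial_x\partial_y \phi \ge - C\eta$ with an absolute constant $C$. We fix $\eta$ such that
\begin{equation}
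\label{eq:room}
	|\phi| \ \le \ 1 \quad\text{and}\quad
	\partial_x \partial_y \log(h e^\phi) \ \ge \ \gamma_0/2 \quad\text{on} \ \Omega .
\end{equation}
Then $h e^\phi$, extended by zero outside $\Omega$, is a TP2 function, so the corresponding measure satisfies \eqref{eq:TP2}.

Let $\Omega_n$ be the union of the squares $D_a$ with $a \notin \mathcal{A}_n$. Almost surely no observation lies on an edge of a square, and then
\begin{equation}
\label{eq:three}
	h e^\phi - \hat R_n \ = \
	\sum_{a \in \mathcal{A}_n} h \kappa_a (\phi_a - \zeta_a)
	+ h (e^\phi - 1 - \phi) - 1_{\Omega_n} \nu_n .
\end{equation}
On the rectangle $D_a^* \cap \Omega$, the fundamental theorem of calculus in both variables represents $h \kappa_a$ as a signed mixture of indicators of rectangles, with total weight at most $C B_a p_a$. Moreover, $0 \le e^\phi - 1 - \phi \le C \sum_a \kappa_a^2 \phi_a^2$. Hence the first two terms on the right-hand side of \eqref{eq:three} have Kuiper norm at most
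\[
	C \sum_{a \in \mathcal{A}_n} B_a p_a \bigl( \Kn{\phi_a - \zeta_a} + \|\phi_a\|_2^2 \bigr)
	\ \le \ C r_n \sum_a B_a p_a^{1/3} \ \le \ C r_n .
\]
As to the third term, \eqref{eq:tails} yields
\[
	R(\Omega_n) \ \le \ \sum_{a \notin \mathcal{A}_n} B_a p_a
	\ \le \ n^{-2/3} \sum_a B_a p_a^{1/9} \ \le \ C n^{-2/3} ,
\]
and by Bernstein's inequality, $\hat R_n(\Omega_n) \le C n^{-2/3}$ eventually. Thus $\Kn{h e^\phi - \hat R_n} \le C r_n$. In particular, $|\int h e^\phi - 1| \le C r_n$, and normalizing $h e^\phi$ gives a TP2 distribution within distance $2C r_n$ of $\hat R_n$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Consequences}}

Let $R$ be regular, and write $p(x,y) := K(x,(-\infty,y])$. The density of $P$ is bounded. On compact subsets of $\XX$, this density is bounded away from zero, and $p(\cdot,y)$ is Lipschitz continuous, uniformly in $y$. The conditional densities of $Y$ are uniformly bounded as well. For $\Omega = \R^2$, this follows from $\partial_y^2 \log h \ge -C$, which implies that $\int h(x,y') \, \d y' \ge h(x,y) \int_0^\infty e^{-Ct^2/2} \, \d t$.

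\begin{proof}[\bf Proof of Theorem~\ref{Thm:St}]
Whenever $0 < p(x,y) < 1$, differentiation under the integral sign gives
\[
	\partial_x \log \frac{1 - p(x,y)}{p(x,y)}
	\ \ge \ \gamma_0 \bigl( \Ex(Y \,|\, X = x, Y > y) - \Ex(Y \,|\, X = x, Y \le y) \bigr) .
\]
The right-hand side is at least $c$, because one of the two events for $Y$ has conditional probability at least $1/2$ and the conditional densities are bounded. The logistic density changes by a factor of at most $e$ over an interval of length one. It follows that for $x < x'$ and all $y$,
\begin{equation}
\label{eq:drift}
	p(x,y) - p(x',y) \ \ge \ c \, P((x,x']) \max_{u \in \{x,x'\}} p(u,y)(1 - p(u,y)) .
\end{equation}
Relabel the observations such that $X_1 < \cdots < X_n$. For given $y$, write $p_l := p(X_l,y)$, $w_l := p_l(1 - p_l)$ and $H_y(k) := \sum_{l \le k} 1_{[Y_l \le y]}$.

\noindent
\textbf{Upper bound.} Let $1 \le i < k \le n$ and $V := \sum_{i < l \le k} w_l$. By \eqref{eq:emp}, $n P((X_i,X_l]) \ge (l - i)/2 - C \log n$ for $l > i$. Also, $\sum_{i < l \le k} (l - i) w_l \ge V^2/2$, because $w_l \le 1$. Hence \eqref{eq:drift} implies that
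\[
	\sum_{i < l \le k} (p_i - p_l) \ \ge \ c V^2/n - C \log n .
\]
Now apply Bernstein's inequality conditionally on the $X_l$. Eventually, for all such $i,k$ and all $y$ with $n G(y) \in \{1,\ldots,n-1\}$,
\begin{align*}
	H_y(k) - H_y(i) - (k - i) p_i \
	&\le \ C \sqrt{V \log n} - c V^2/n + C \log n \\
	&\le \ C n^{1/3} (\log n)^{2/3} .
\end{align*}
The same argument applies to $0 \le k < i$. Therefore the least concave majorant $\bar H_y$ of $H_y$ on $\{0,\ldots,n\}$ satisfies
\[
	0 \ \le \ \bar H_y - H_y \ \le \ C n^{1/3} (\log n)^{2/3} .
\]
This extends to all $y$, since by \eqref{eq:emp} the chosen quantiles split the line into intervals with $O(\log n)$ observations each. The slopes
\[
	\bar H_y(i) - \bar H_y(i-1) \ = \ \min_{a < i} \, \max_{b \ge i} \, \frac{H_y(b) - H_y(a)}{b - a}
\]
are antitonic in $i$ and are distribution functions in $y$. They form the isotonic estimator studied by \cite{MD20}. Combined with the empirical distribution of the $X_i$, they define an admissible distribution whose distribution function at $(X_i,y)$ is $\bar H_y(i)/n$. Thus $d_n^{\rm st} \le C (n^{-1} \log n)^{2/3}$.

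\noindent
\textbf{Lower bound.} Let $y$ be the median of $Q$ and $L := \lceil \varepsilon n^{2/3} (\log n)^{1/3} \rceil$ for some $\varepsilon > 0$. Among the indices in $[n/4,3n/4]$, choose at least $n^{1/4}$ disjoint blocks $\{i+1,\ldots,i+2L\}$, and consider
\[
	U_i \ := \ H_y(i + 2L) - 2 H_y(i + L) + H_y(i) .
\]
Given the $X_l$, these variables are independent. By \eqref{eq:emp} for the first marginal, their conditional means are eventually at least $-C L^2/n$, and their conditional variances are of order $L$. For a sufficiently small $c_2 > 0$, not depending on $\varepsilon$, the Berry--Esseen theorem shows that each $U_i$ exceeds its conditional mean by $c_2 \sqrt{L \log n}$ with conditional probability at least $n^{-1/10}$. So eventually this happens for some block. If $\varepsilon$ is small enough, then $U_i \ge c \, n^{1/3} (\log n)^{2/3}$ for that block.

Let $A_1 := (X_i,X_{i+L}]$ and $A_2 := (X_{i+L},X_{i+2L}]$, and let $\tilde R$ be admissible with $\delta := \Kn{\tilde R - \hat R_n} < L/n$. For $b = 1,2$, the conditional probabilities of $\{Y \le y\}$, given $X \in A_b$, under $\tilde R$ and $\hat R_n$ differ by at most $2\delta n/L$. From $A_1$ to $A_2$, the former does not increase, while the latter increases by $U_i/L$. Hence $\delta \ge U_i/(4n)$.
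\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Cor:Est}]
Part~(a) follows from Theorem~\ref{Thm:Upper} and the triangle inequality, because the central limit theorem for one fixed rectangle gives $1/\Kn{\nu_n} = O_p(\sqrt n)$.

For part~(b), let $w := \sqrt{r_n}$ and $x \in I$, and let $J$ be $(x-w,x]$ or $(x,x+w]$. Then $P(J) \asymp w$. By Theorem~\ref{Thm:Upper} and \eqref{eq:emp}, eventually
\[
	|(\check R_n - R)(J \times B)| \ \le \ C r_n + C \sqrt{w \log(n)/n} \ \le \ C w^2
\]
for all such $J$ and all intervals $B$. Hence the conditional probability of $\{Y \le y\}$, given $X \in J$, under $\check R_n$ differs from $p(x,y)$ by at most $Cw$. By monotonicity, $\check K_n(x,(-\infty,y])$ lies between the two conditional probabilities obtained in this way.

For part~(c), take $\phi$ as in \eqref{eq:room} and a smooth function $\chi$ with support in $[-1,1]$ and $\chi(0) = 1$. Consider the two distributions with densities proportional to
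\[
	h(x,y) \exp \Bigl( \phi(x,y) \pm \varepsilon w \, \chi \Bigl( \frac{x - x_0}{w} \Bigr) \arctan y \Bigr) .
\]
They are TP2 if $\varepsilon \|\chi'\|_\infty \le \gamma_0/2$. Their total variation distance from the normalized measure $h e^\phi$ is $O(w^2) = O(r_n)$. By Theorem~\ref{Thm:Lower}, both are eventually $A$-minimizers if $A$ is large enough. Their conditional distributions are continuous in $x$, so their isotonic kernels are uniquely determined at $x_0$.

At this point the two kernels belong to one exponential family with sufficient statistic $\arctan y$, and their parameters are $\pm \varepsilon w$. Since $|\phi| \le 1$, the variance of this statistic is bounded away from zero for all parameters in between. So its two means differ by at least $cw$, and the two distribution functions differ somewhere by at least $cw/\pi$. One of the two distributions therefore satisfies $e_n(x_0) \ge cw/(2\pi)$.
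\end{proof}

\end{document}
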